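# How Many Guesses Do Wrong Opinions Require? Shortlists under the Cayley Distance

Claude

*Autonomous unpublished manuscript*

Suppose that votes lie within average distance $t$ of an unknown true ranking of $m$ alternatives. Benade, Kahng, and Procaccia evaluate a shortlist of $z$ alternatives by the position of its best member, averaged over all feasible true rankings. Under the Cayley distance they proved a lower bound of $\Omega(\sqrt m)$ for $z=1$, and left larger shortlists open. We determine the optimal loss, in the worst case over profiles with any number of voters, up to constant factors for every $z$ and every $4\le t\le m^{1-\delta}$, where $\delta>0$ is fixed. For fixed $t\ge4$, it is $\Theta(m^{1/2})$ with one alternative, $\Theta(m^{1/4})$ with two, and $\Theta(1)$ with three. If the uniform average is replaced by a worst-case prior, the loss for fixed $t$ is instead $\Theta(m^{2^{-z}})$ for every $z\le t$. Our main constructions rest on a McGarvey-type theorem for the Cayley distance.

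## 1 INTRODUCTION

A group that must identify the best of many prototypes can often afford to test a few of them. Its members rank the prototypes, each making some mistakes, and the group draws up a shortlist. The shortlist succeeds if at least one of its entries is near the top of the true ranking. How long does it need to be?

The answer depends on what counts as a mistake. We study the *Cayley distance*, under which a mistake exchanges two alternatives, however far apart they are. This describes errors such as mixing up two labels. It is also a difficult setting for selection, because a single mistake can exchange the best alternative with the worst.

### 1.1 The Average-Case Approach

Procaccia et al. [2016] introduced a model of voting whose only assumption is that the average distance from the votes to the truth is at most $t$. Rankings consistent with this assumption are called *feasible*. Benade et al. [2017] proposed to average over the feasible rankings, and defined the *loss* of a shortlist in a ranking as the position of its best member.

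For the Kendall tau, footrule, and maximum displacement distances, they bounded the optimal average loss in terms of $t$ and the shortlist size $z$ alone. Those bounds hold for every distribution over feasible rankings. For the Cayley distance they gave a negative result (their Theorem 4.11): for each integer $1\le k\le\sqrt m/3$, there is a profile with $t=\Theta(k)$ in which every alternative has average position $\Omega(\sqrt m)$. They asked whether this persists for $z=2$, and how the bound depends on $z$. We know of no subsequent progress on these questions.

### 1.2 Our Approach and Results

We answer both questions with matching upper and lower bounds. Let $L(m,t,z)$ be the optimal average loss in the worst case over profiles, with no limit on the number of voters. Table 1 summarizes Theorems 4.4 and 5.5, using the notation

$$r\triangleq\frac{\ln m}{\ln\left(2+m\ln m/t^2\right)}.$$

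*Table 1. The optimal average loss for $4\le t\le m^{1-\delta}$. Constants depend only on $\delta\in(0,1)$.*

| Shortlist size | $L(m,t,z)$ |
|---|---|
| $z=1$ | $\Theta(t+\sqrt{mr})$ |
| $z=2$ | $\Theta(t+m^{1/4})$ |
| $z=3$ | $\Theta(t+\min\{t^2,m^{1/8}\})$ |
| $z\ge4$ | $\Theta(1+t/z)$ |

The bound of Benade et al. is therefore tight when $t\le m^{1/2-\Omega(1)}$. At $t=\Theta(\sqrt m)$, it can be raised by a factor of order $\sqrt{\ln m/\ln\ln m}$ and no more. A second alternative still leaves a polynomial dependence on $m$. A third guarantees loss $O(t^2)$, and this quadratic dependence is necessary when $m$ is large. A fourth guarantees loss $O(t)$.

In Section 3, we allow an arbitrary prior over feasible rankings. For fixed $t$, each additional alternative then merely halves the exponent of $m$, until $z$ exceeds $t$. Hence no argument that applies to every prior, as the upper bound arguments of Benade et al. do, can establish Table 1.

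In Section 4, we prove the upper bounds in the table by counting. A spare swap can be spent in about $m^2$ ways, but only about $m$ of them displace a specified alternative. For fixed $t$, the fraction of feasible rankings that displace $z$ well-chosen alternatives might therefore be expected to be $m^{-z}$. However, a profile can offer a slight discount on the harmful swaps, so that undoing $z$ of them pays for only $z-1$ others. The fraction can then be as large as $m^{2-z}$. Each such ranking has loss at most $m$, which explains the threshold at three.

In Section 5, we construct profiles that offer these discounts. We show that *any* rational function of the set of top-ranked alternatives is, up to a positive affine transformation, the distance to some profile.

Several ingredients have precedents. The idea of swapping top and bottom alternatives, with a radius that admits only selected swaps, comes from the construction of Benade et al. They also use random shortlists to prove upper bounds. Our realization theorem is in the spirit of the theorem of McGarvey [1953] on majority relations. The invertibility statement in its proof can also be extracted from the character expansion of the number of cycles [Eriksen and Hultman, 2004; Alon and Kozma, 2013], but we give a direct argument. Deleting a point from its cycle is the standard projection of the Chinese restaurant process; see Gnedin and Gorin [2016] for its use with the Cayley distance.

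## 2 PRELIMINARIES

We identify the alternatives with $[m]=\{1,\dots,m\}$. A *ranking* is a permutation $\tau$, where $\tau(a)$ is the position of $a$. The identity is denoted by $\iota$. We say that $\tau$ *moves* $a$ if $\tau(a)\ne a$, and *fixes* $a$ otherwise.

Let $\|\tau\|$ be $m$ minus the number of cycles of $\tau$. The Cayley distance is $d(\sigma,\tau)\triangleq\|\sigma^{-1}\tau\|$. We use three standard facts:

- $\|\tau\|$ is invariant under conjugation and inversion.
- $\tau$ moves at most $2\|\tau\|$ alternatives.
- Multiplying $\tau$ by a transposition lowers $\|\tau\|$ by one if the two swapped points share a cycle of $\tau$, and raises it by one otherwise.

A *profile* $\pi$ is a nonempty finite list of rankings, called votes, and $d(\tau,\pi)$ is the average distance from $\tau$ to the votes. The feasible rankings form the *ball*

$$\mathcal B_t(\pi)\triangleq\{\tau:d(\tau,\pi)\le t\}.$$

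The loss of $Z\subseteq[m]$ in $\tau$ is $\ell(Z,\tau)\triangleq\min_{a\in Z}\tau(a)$, and $\ell(Z,\mathcal B)$ is its average over $\tau\in\mathcal B$. For $z\in[m]$, define

$$L(m,t,z)\triangleq\max_\pi\min_{|Z|=z}\ell(Z,\mathcal B_t(\pi)),\qquad L^*(m,t,z)\triangleq\max_{\pi,\nu}\min_{|Z|=z}\mathbb E_{\tau\sim\nu}[\ell(Z,\tau)].$$

Here $\pi$ ranges over profiles with a nonempty ball, and the *prior* $\nu$ ranges over distributions on that ball. Enlarging $Z$ never increases its loss, so for upper bounds it suffices to find a random set of size at most $z$ with small expected loss.

Let $\varepsilon_a$ be the fraction of votes that move $a$. When proving upper bounds, we rename the alternatives so that $\iota\in\mathcal B_t(\pi)$. The facts above and the triangle inequality then give

$$\sum_a\varepsilon_a\le2t,\qquad\text{and}\qquad\|\tau\|\le2t\ \text{ for all }\tau\in\mathcal B_t(\pi).\tag{1}$$

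In particular, a feasible ranking moves at most $4t$ alternatives.

If $\tau$ moves $a$, *deleting* $a$ yields the ranking $\tau\setminus a$ that fixes $a$, sends $\tau^{-1}(a)$ to $\tau(a)$, and otherwise agrees with $\tau$.

**Lemma 2.1.** *For any profile $\pi$, if $\tau$ moves $a$ then $d(\tau\setminus a,\pi)\le d(\tau,\pi)-1+2\varepsilon_a$.*

*Proof.* Let $c=\tau^{-1}(a)$, so that $\tau\setminus a=\tau\circ(a\ c)$. If a vote $\sigma$ fixes $a$, then $\sigma^{-1}\tau$ maps $c$ to $a$, so the distance to $\sigma$ falls by one. The distance to any other vote rises by at most one. □

For lower bounds, we call the integers in $(m/2,m]$ the *bottom*, and say that $\tau$ *sinks* $a$ if $\tau(a)>m/2$. Given thresholds $p_1\le\dots\le p_{z+1}\le m/2$, the *critical index* of $Z=\{a_1<\dots<a_z\}$ is the least $i$ with $a_i>p_i$, or $z+1$ if there is none.

**Lemma 2.2.** *Let $i$ be the critical index of $Z$. If $\tau$ sinks $a_1,\dots,a_{i-1}$, and sinks or fixes every other member of $Z$, then $\ell(Z,\tau)>p_i$.*

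*Proof.* A sunk member has position greater than $m/2\ge p_i$. Any other member is fixed and has position at least $a_i>p_i$. □

## 3 CHOOSING A GOOD SHORTLIST, UNDER ANY PRIOR

In this section $1\le t\le m$, and constants are absolute unless stated otherwise. We use the fact that the minimum of a uniformly random $z$-subset of $[k]$ has expectation $(k+1)/(z+1)$ [Benade et al., 2017, Lemma 4.1].

**Theorem 3.1.** *For all $z\in[m]$,*

$$L^*(m,t,z)\le\min\left\{\frac{m+1}{z+1},\ 25t\,(m/t)^{2^{-z}}\right\}.$$

*If $z>t$, then also $L^*(m,t,z)\le z+8tz/(z-t)$.*

*Proof.* A uniformly random shortlist gives the first term.

For the second, fix a prior and let $x_j$ be the optimal expected loss with $j$ alternatives, where $x_0=m$. Add a uniformly random member of $[p]$ to an optimal set of size $j$. Each feasible ranking moves the new member with probability at most $4t/p$, so

$$x_{j+1}\le p+4tx_j/p.$$

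This also holds trivially for $p>m$. Taking $p=\lceil2\sqrt{tx_j}\rceil$ gives $x_{j+1}\le5\sqrt{tx_j}$, and the bound follows by induction.

Now let $z>t$ and $\varepsilon=(z-t)/(4z)$. We may assume $m>z+2t/\varepsilon$. Let $Z$ consist of the $z$ smallest alternatives with $\varepsilon_a\le\varepsilon$. By (1), they exist and are all at most $z+2t/\varepsilon$. It suffices to show that every feasible $\tau$ satisfies $\tau(Z)\cap Z\neq\emptyset$.

Otherwise, delete the members of $Z$ one at a time. No deletion changes the image of a member still to be deleted. By Lemma 2.1, the resulting ranking has distance at most $t-z(1-2\varepsilon)=(t-z)/2<0$ from $\pi$, which is impossible. □

We next show that this repeated square root cannot be avoided.

**Theorem 3.2.** *For all $z\in[m]$, $L^*(m,t,z)=\Omega(\min\{t,m/z\})$. Moreover, suppose that $z\le t$, and let $s=\lfloor t\rfloor-z+1$ and $\lambda=(m/s)^{2^{-z}}$. If $\lambda\ge2$ and $m\ge4zt$, then $L^*(m,t,z)\ge s\lambda/32$.*

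*Proof.* Let $\pi$ consist of the single vote $\iota$, so that $\tau$ is feasible exactly when $\|\tau\|\le t$.

For the first claim, let $k=\lfloor\min\{t,m/(4z)\}\rfloor$. The claim is trivial if $k=0$. Otherwise, swap $1,\dots,k$ with distinct, uniformly random alternatives outside $[k]$. A given shortlist meets the top $k$ positions with probability at most $zk/(m-k)\le1/3$. Its expected loss is therefore at least $2k/3$.

For the second claim, set

$$p_j=s\lambda^{2^{j-1}}2^{-j-2}\quad(j\le z+1),\qquad q_j=2\lambda^{-2^{j-1}}\quad(j\le z).$$

The numbers $q_j$ are decreasing and at most one. Furthermore,

$$p_{j+1}q_j=p_j,\qquad\sum_{j\le z}p_jq_j<s/2,\qquad p_{z+1}\le m/16.$$

Form a random set $D$ by including each $a\le p_z$ independently with probability $q_j$, where $j$ is the least index with $a\le p_j$. If $|D|\le t$, let $\tau$ swap the members of $D$ with distinct, uniformly random bottom alternatives. Otherwise let $\tau=\iota$. This defines the prior.

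Fix $Z=\{a_1<\dots<a_z\}$ with critical index $i$. The probability that $a_1,\dots,a_{i-1}\in D$ is at least $\prod_{j<i}q_j$. Conditioned on this event, Markov's inequality shows that $D$ has at most $s-1$ other members with probability at least $1/2$. In that case $|D|\le z+s-1\le t$.

Given such a $D$, the probability that no member of $Z$ is chosen as a bottom partner is at least $1-2zt/m\ge1/2$. By Lemma 2.2, the expected loss is at least

$$\frac14\,p_i\prod_{j<i}q_j=\frac{p_1}4=\frac{s\lambda}{32}.\qquad\square$$

**Corollary 3.3.** *We have*

$$L^*(m,t,z)=\begin{cases}\Theta\left(\min\{m/z,\ t(m/t)^{2^{-z}}\}\right)&\text{if }z\le t/2,\\ \Theta(\min\{m/z,\ t\})&\text{if }z\ge2t.\end{cases}$$

*For fixed $t$ and $z$, as $m\to\infty$, it is $\Theta(m^{2^{-z}})$ if $z\le t$ and $\Theta(1)$ if $z>t$.*

*Proof.* Suppose that $z\le t/2$, so that $t/2\le s\le t$. If $\lambda\ge3$, then $m=s\lambda^{2^z}\ge(t/2)\cdot8z$, and the second bound of Theorem 3.2 matches Theorem 3.1. If $\lambda<3$, the first bound already does.

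For $z\ge2t$, apply the last part of Theorem 3.1 with $\lceil2t\rceil$ alternatives to obtain loss $O(t)$. The remaining assertions follow directly from the two theorems. □

## 4 CHOOSING A GOOD SHORTLIST, ON AVERAGE

We now return to the uniform distribution. Fix $\delta\in(0,1)$ and suppose that $4\le t\le m^{1-\delta}$. Here and in Section 5, constants may depend on $\delta$. Note that $1/2\le r\le2\ln m$. Since losses lie in $[1,m]$, our asymptotic bounds are trivial for bounded $m$, and we assume in proving them that $m$ is sufficiently large in terms of $\delta$.

Fix a profile with $\iota\in\mathcal B_t(\pi)$, write $\mathcal B_u=\mathcal B_u(\pi)$, and let $\tau$ be uniform in $\mathcal B_t$. Set

$$\varepsilon=\delta/4,\qquad G=\frac{m^2}{16t}.$$

Call $a$ *reliable* if $\varepsilon_a\le\varepsilon$. By (1), at most $2t/\varepsilon$ alternatives are unreliable.

### 4.1 Counting Feasible Rankings

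Our first lemma says that the ball grows quickly with its radius.

**Lemma 4.1.** *For every real $u\le t$, $|\mathcal B_u|\le G^{1+u-t}|\mathcal B_t|$.*

*Proof.* Suppose that $u\le t-1$. A ranking in $\mathcal B_u$ has at least $m-4t$ fixed points, and hence at least $m^2/8$ pairs of them. Swapping any such pair gives a ranking in $\mathcal B_{u+1}$. By (1), each resulting ranking has at most $2t$ cycles of length two, so it arises at most $2t$ times. Thus $|\mathcal B_{u+1}|\ge G|\mathcal B_u|$. For general $u\le t$, apply this inequality $\lfloor t-u\rfloor\ge t-u-1$ times. □

Say that a ranking $\tau$ *expels* a set $D$ if, for every $a\in D$, we have $\tau(a)\notin D$ and at least one of $a$ and $\tau(a)$ is reliable.

**Lemma 4.2.** *Let $W=Ct/m$, where $C=16(5+2/\varepsilon)$. For every $D\subseteq[m]$,*

$$\Pr[\tau\text{ expels }D]\le GW^{|D|}.$$

*Proof.* Let $E_D$ be the set of rankings that expel $D$. We prove by induction on $|D|$ that

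$$|E_D\cap\mathcal B_u|\le W^{|D|}G^{1+u-t}|\mathcal B_t|\qquad\text{for all }u\le t.$$

The base case is Lemma 4.1. For the inductive step, fix $a\in D$ and let $D'=D\setminus\{a\}$. Consider $\tau\in E_D\cap\mathcal B_u$ and write $b=\tau(a)$. Neither $b$ nor $\tau^{-1}(a)$ belongs to $D$, so deleting either $a$ or $b$ leaves a ranking in $E_{D'}$. We apply Lemma 2.1 in two cases.

1. *Either $a$ is unreliable, or $a$ and $b$ form a cycle of length two.* Let $\tau'=\tau\setminus b$. In the former situation $b$ is reliable, and in the latter $\tau'$ also equals $\tau\setminus a$. Either way, $\tau'\in\mathcal B_{u-1+2\min\{\varepsilon,\varepsilon_b\}}$.
2. *The alternative $a$ is reliable and its cycle has length at least three.* Let $\tau'=\tau\setminus a\in\mathcal B_{u-1+2\varepsilon}$. This feasible ranking still moves $b$, so given $\tau'$ there are at most $4t$ choices of $b$.

Within each case, the pair $(\tau',b)$ determines $\tau$. By induction,

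$$|E_D\cap\mathcal B_u|\le W^{|D'|}G^{1+u-t}|\mathcal B_t|\cdot\frac1G\left(\sum_bG^{2\min\{\varepsilon,\varepsilon_b\}}+4tG^{2\varepsilon}\right).$$

Convexity gives $G^{2\min\{\varepsilon,\varepsilon_b\}}\le1+(\varepsilon_b/\varepsilon)G^{2\varepsilon}$. Also, $tG^{2\varepsilon}\le tm^\delta\le m$. By (1), the expression in parentheses is at most $(5+2/\varepsilon)m=GW$, as required. □

For a positive integer $p\le m/2$, let $R_p$ consist of the $p$ smallest reliable alternatives. They are all at most $p+2t/\varepsilon$. Let $X_p$ be the number of $a\in R_p$ with $\tau(a)\notin R_p$.

**Lemma 4.3.** *Let $\mu=pt/m$. With probability at least $1-1/m$,*

$$X_p\le x(p)\triangleq2eC\left(\mu+\frac{\ln m}{\ln(2+(\ln m)/\mu)}\right).$$

*Proof.* Let $j=\lceil x(p)\rceil$ and $y=(\ln m)/\mu$. Since $\ln(2+y)\le\sqrt{2+y}$, we have

$$\frac j\mu\ge2eC\left(1+\frac y{\ln(2+y)}\right)\ge eC\sqrt{2+y}.$$

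Also $j\ge6\ln m/\ln(2+y)$. If $X_p\ge j$, then $\tau$ expels some $j$-subset of $R_p$. By Lemma 4.2, this has probability at most

$$\binom pjGW^j\le m^2\left(\frac{eC\mu}j\right)^j\le m^2(2+y)^{-j/2}\le\frac1m.\qquad\square$$

### 4.2 The Upper Bounds

**Theorem 4.4.** *For fixed $\delta\in(0,1)$ and $4\le t\le m^{1-\delta}$,*

$$L(m,t,z)=\begin{cases}O(t+\sqrt{mr})&\text{if }z=1,\\ O(t+m^{1/4})&\text{if }z=2,\\ O(t+\min\{t^2,m^{1/8}\})&\text{if }z=3,\\ O(1+t/z)&\text{if }4\le z\le m.\end{cases}$$

*Proof.* For $z\le3$, choose $a_i\in R_{p_i}$ independently and uniformly, for sizes $p_1,\dots,p_z$ specified below. Put $p_{z+1}=m$. Rankings that violate the bound of Lemma 4.3 for one of the $z$ sizes contribute at most $3$ to the expected loss.

For any other $\tau$, let $i$ be the least index with $\tau(a_i)\in R_{p_i}$, or $z+1$ if there is none. The loss is at most $p_i+2t/\varepsilon$, and the value $i$ occurs with probability at most $\prod_{j<i}x(p_j)/p_j$. Hence some shortlist has average loss at most

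$$O(t)+\sum_{i=1}^{z+1}p_i\prod_{j<i}\frac{x(p_j)}{p_j}.\tag{2}$$

*One alternative.* Take $p_1=\lceil\sqrt{mr}\rceil\le2\sqrt{m\ln m}$, and let $w=\sqrt{m\ln m}/t$. Then $(\ln m)/\mu\ge w/2$. Since $(2+w/2)^3\ge2+w^2$, we get $x(p_1)=O(p_1t/m+r)$. Thus (2) is $O(t+\sqrt{mr})$.

*Two to four alternatives, with $t>m^{0.4}$.* Use just two alternatives, with $p_1=p_2=\lceil t\rceil$. Then $x(p_i)/p_i=O(t/m+(\ln m)/t)$, and (2) is

$$O\left(t+\frac{t^2}m+\ln m+\frac{m\ln^2m}{t^2}\right)=O(t).$$

*Two to four alternatives, with $t\le m^{0.4}$.* For $z\in\{2,3\}$, take $p_i=\lceil m^{2^{i-1-z}}\rceil$. For $i\le z$ we have $p_it/m\le2m^{-0.1}$, so $x(p_i)=O(1)$. Each summand in (2) is then $O(m^{2^{-z}})$.

For $z\in\{3,4\}$, we can instead select $R_z$ itself. Its loss is at most $z+2t/\varepsilon$ unless it is expelled. By Lemma 4.2, its average loss is at most

$$z+2t/\varepsilon+mGW^z=O(t+t^{z-1}m^{3-z}).$$

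This is $O(t^2)$ for $z=3$ and $O(t)$ for $z=4$.

*Five or more alternatives.* Let $Z_0$ be a set of four alternatives with average loss $O(t)$. Put $k=\lfloor t\rfloor$ and $j_0=\lceil16/\delta\rceil$. If $k<j_0$, then $Z_0$ suffices. Otherwise let $T$ be the union of $[k]$ and the unreliable alternatives, so that $|T|=O(t)$.

Inverting every vote inverts every feasible ranking and preserves each $\varepsilon_a$. Lemma 4.2 therefore also applies to $\tau^{-1}$. If all positions in $D\subseteq[k]$ hold alternatives outside $T$, then $\tau^{-1}$ expels $D$. Thus, for $j_0\le j\le k$, the probability that at least half of the top $j$ positions hold alternatives outside $T$ is at most

$$2^jm^2W^{j/2}\le m^{2-\delta j/4}\le m^{-2},$$

where we used $4W\le m^{-\delta/2}$. Call $\tau$ *typical* if this happens for no such $j$. Atypical rankings contribute at most $1$ to the average loss.

Add to $Z_0$ a sample of $z-4$ independent uniform members of $T$, and let $J$ be the best position in the sample. For a fixed typical $\tau$ and $j_0\le j\le k$,

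$$\Pr[J>j]\le e^{-\gamma j},\qquad\text{where }\gamma=\frac{z-4}{2|T|}=\Omega(z/t).$$

It follows that $\mathbb E[\min\{J,k\}]\le j_0+1/\gamma$. When $J>k$, we bound the loss by $\ell(Z_0,\tau)$. The expected average loss is therefore at most

$$1+j_0+1/\gamma+e^{-\gamma k}\ell(Z_0,\mathcal B_t)=O(1+t/z).\qquad\square$$

## 5 CONSTRUCTING BAD PROFILES

In Section 3 we could choose the prior freely. Now the distribution must be uniform on a ball, so we need a way to shape the ball itself.

### 5.1 Prescribing the Feasible Rankings

By duplicating votes, we can form any rational convex combination of profiles. The distance to such a mixture is the corresponding combination of distances. Let $H_j=\sum_{i=1}^j1/i$, with $H_0=0$. A uniform permutation of $j$ points has $H_j$ cycles in expectation. In particular, the profile $\pi_{\mathrm{all}}$ of all rankings has distance $m-H_m$ from every ranking.

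Fix $1\le h<m$ and write $\operatorname{top}(\tau)=\tau^{-1}([h])$. For an $h$-set $S$, let $\pi_S$ consist of all rankings whose top set is $S$.

**Lemma 5.1.** *For every $\tau$,*

$$d(\tau,\pi_S)=m-H_h-H_{m-h}+H_{|S\setminus\operatorname{top}(\tau)|}.$$

*Proof.* Let $S'=\operatorname{top}(\tau)$ and $j=|S\setminus S'|$. If $\sigma$ is uniform in $\pi_S$, then $g=\sigma^{-1}\tau$ is uniform among the permutations with $g(S')=S$. We compute its expected number of cycles.

Remove a point $a\in S\cap S'$ from its cycle and from the ground set. Every permutation of the remaining points that maps $S'\setminus\{a\}$ onto $S\setminus\{a\}$ arises in exactly $h$ ways: either $a$ was fixed, or it followed one of the $h-1$ other points of $S'$. The remaining permutation is therefore uniform, and a cycle is lost with probability $1/h$. Removing all of $S\cap S'$ in this way loses $H_h-H_j$ cycles in expectation. Likewise, removing the points outside $S\cup S'$ loses $H_{m-h}-H_j$.

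What remains is a uniform permutation that exchanges two disjoint sets of size $j$. Its cycles correspond to those of its square on one of the two sets, and this square is a uniform permutation of $j$ points. The total expectation is thus $H_h+H_{m-h}-H_j$. □

**Theorem 5.2.** *For every rational-valued function $f$ on the $h$-subsets of $[m]$, there are a profile $\pi$ and numbers $\alpha$ and $\beta>0$ such that*

$$d(\tau,\pi)=\alpha+\beta f(\operatorname{top}(\tau))\qquad\text{for every ranking }\tau.$$

*Proof.* Subtracting a constant, assume that the values of $f$ sum to zero. Let $K$ be the matrix indexed by $h$-sets with $K_{S,S'}=H_{|S\setminus S'|}$. It is symmetric and has constant row sums, so it preserves the space of zero-sum vectors. We claim that it is invertible on this space.

For $0<x<1$, let $M_x$ have entries $x^{|S\setminus S'|}=(\sqrt x)^{|S\triangle S'|}$. It is a principal submatrix of

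$$\begin{pmatrix}1&\sqrt x\\ \sqrt x&1\end{pmatrix}^{\otimes m},$$

and hence is positive definite. Since $H_j=\int_0^1\frac{1-x^j}{1-x}\,dx$, every nonzero zero-sum vector $c$ satisfies

$$c^\top Kc=-\int_0^1\frac{c^\top M_xc}{1-x}\,dx<0.$$

This proves the claim.

Consequently $Kc=f$ for some rational zero-sum vector $c$. Mix the profiles $\pi_S$ with weights $\binom mh^{-1}+\beta c_S$, where $\beta>0$ is rational and small enough that all weights are positive. By Lemma 5.1, the mixture has the required distances. □

The next lemma lets us raise the radius without changing the ball.

**Lemma 5.3.** *Let $t<m-H_m$. Suppose that $\mathcal B_u(\pi)=\mathcal B$ for all $u$ in a nonempty open interval contained in $(-\infty,t]$. Then $\mathcal B_t(\pi')=\mathcal B$ for some profile $\pi'$.*

*Proof.* For $\pi'=(1-\eta)\pi+\eta\pi_{\mathrm{all}}$, we have $\mathcal B_t(\pi')=\mathcal B_u(\pi)$ with

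$$u=\frac{t-\eta(m-H_m)}{1-\eta}.$$

As $\eta$ ranges over $[0,1)$, this value decreases continuously from $t$ to $-\infty$. Some rational $\eta$ places it in the given interval. □

Let $V_j=\{\tau:\|\tau\|\le j\}$.

**Corollary 5.4.** *Let $k$ be an integer with $1\le k<t<m-H_m$, and let $\mathcal F$ be any family of $h$-sets. There is a profile $\pi$ with*

$$\mathcal B_t(\pi)=V_{k-1}\cup\{\tau\in V_k:\operatorname{top}(\tau)\in\mathcal F\}.$$

*Proof.* Apply Theorem 5.2 to the indicator of not belonging to $\mathcal F$. Give the resulting profile a small rational weight $\eta>0$, and give the remaining weight to $\iota$. The distance from $\tau$ to this mixture is

$$(1-\eta)\|\tau\|+\eta\alpha+\eta\beta\,\mathbb I[\operatorname{top}(\tau)\notin\mathcal F].$$

Let $u_0=(1-\eta)k+\eta\alpha$. For small $\eta$, we have $\eta\beta<1-\eta$ and $u_0+\eta\beta<t$. Every radius in $(u_0,u_0+\eta\beta)$ then yields the desired ball, and Lemma 5.3 applies. □

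### 5.2 The Lower Bounds

From now on $h=\lfloor m/2\rfloor$. Corollary 5.4 then allows us to admit rankings with $\|\tau\|=k$ according to any condition on the set of alternatives they sink.

We need two estimates. Let $N_j=|V_j|$. A ranking with $\|\tau\|=j$ is one swap away from at least $j$ members of $V_{j-1}$, and every ranking is one swap away from fewer than $m^2/2$ others. Hence

$$N_j\le\left(1+\frac{m^2}{2j}\right)N_{j-1}\le\frac{m^2}jN_{j-1}\qquad(1\le j\le m).\tag{3}$$

Also, by symmetry, a uniform $\rho\in V_j$ satisfies

$$\Pr[\rho\text{ moves }a]\le2j/m\qquad\text{for every }a.\tag{4}$$

**Theorem 5.5.** *For fixed $\delta\in(0,1)$ and $4\le t\le m^{1-\delta}$, all bounds of Theorem 4.4 are tight. Specifically:*

*(a) $L(m,t,z)=\Omega(1+t/z)$ for every $z\in[m]$.*

*(b) $L(m,t,1)=\Omega(m^{1/2})$, $L(m,t,2)=\Omega(m^{1/4})$, and $L(m,t,3)=\Omega(\min\{t^2,m^{1/8}\})$.*

*(c) $L(m,t,1)=\Omega(\sqrt{mr})$.*

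*Proof of (a).* Let $k=\lfloor t\rfloor$, and let $\pi$ consist of all rankings that fix every alternative outside $[k]$. Each of them has distance $u_0=k-H_k\le t-1$ from $\pi$. Any other ranking can be turned into a member of $\pi$ by deleting alternatives $a>k$, all of which have $\varepsilon_a=0$. By Lemma 2.1, its distance is at least $u_0+1$.

Lemma 5.3 now gives a ball of radius $t$ consisting precisely of the permutations of $[k]$. Every shortlist of size $z$ has average loss at least $\max\{1,(k+1)/(z+1)\}$ in this ball. □

*Proof of (b).* Let $z\le3$ and $k=\lceil\min\{t,m^{1/4}\}\rceil-1$, so that $3\le k<t$. Set

$$p_0=0,\qquad p_j=\lceil m^{2^{j-1-z}}\rceil\quad(1\le j\le z),\qquad p_{z+1}=m/2,$$

and let $P=p_1\cdots p_z$. For large $m$, we have $p_j\ge2p_{j-1}$ and

$$\frac{p_i}{p_1\cdots p_{i-1}}=\Theta(m^{2^{-z}})\qquad(1\le i\le z+1).\tag{5}$$

Call a sequence $c_1<\dots<c_z$ *admissible* if $c_j\le p_j$ for all $j$. Let $Q$ consist of the rankings in $V_k$ that sink every member of some admissible sequence. By Corollary 5.4, $\mathcal B=V_{k-1}\cup Q$ is a ball of radius $t$.

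We first bound its size. A ranking in $Q$ is determined by an admissible sequence that it sinks, the images of that sequence, and the ranking in $V_{k-z}$ obtained by deleting the sequence. Together with (3) and $k-z+1\ge k/3$, this gives

$$|\mathcal B|\le\left((3m^2/k)^{z-1}+Pm^z\right)N_{k-z}.\tag{6}$$

Now fix $Z=\{a_1<\dots<a_z\}$ with critical index $i$. We construct many rankings in which it performs badly.

1. Set $c_j=a_j$ for $j<i$, and choose an integer $c_j\in(p_{j-1},p_j]$ for each $i\le j\le z$. The sequence is admissible, and there are at least $\prod_{j=i}^z(p_j/2)$ choices.
2. Choose $\rho\in V_{k-z}$ that fixes every member of $[p_z]\cup Z$. By (4) and $kp_z=O(m^{3/4})$, there are at least $N_{k-z}/2$ choices.
3. Choose distinct bottom alternatives $b_1,\dots,b_z$ that lie outside $Z$ and are fixed by $\rho$. There are at least $(m/4)^z$ choices.

The ranking $\tau=\rho\,(c_1\ b_1)\cdots(c_z\ b_z)$ belongs to $Q$. It determines all three choices, because the $c_j$ are exactly the members of $[p_z]$ that it moves. By Lemma 2.2, $\ell(Z,\tau)>p_i$. Using (5), we obtain

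$$\sum_{\tau\in\mathcal B}\ell(Z,\tau)=\Omega\left(m^{2^{-z}}Pm^zN_{k-z}\right).$$

Dividing by (6), and using $m^{2^{-z}}P=\Theta(m)$, gives

$$\ell(Z,\mathcal B)=\Omega\left(\min\{m^{2^{-z}},\ k^{z-1}m^{3-z}\}\right).$$

Substituting $z=1,2,3$ proves the three claims. □

*Proof of (c).* By (a) and (b), we may assume that $t\le\sqrt{mr}/4$ and $r\ge16$. Set

$$p=\lceil\sqrt{mr}\rceil,\qquad k=\lceil t\rceil-1\ge t/2,\qquad j=\lfloor r/8\rfloor\ge r/16.$$

The inequality $r\ge16$ implies $t\ge m^{15/32}$, so $j\le k/2$. Let $Q$ now consist of the rankings in $V_k$ that sink at least $j$ members of $[p]$. Again $\mathcal B=V_{k-1}\cup Q$ is a ball of radius $t$. We claim that $|Q|\ge N_{k-1}$.

By (4) and Markov's inequality, at least half of the rankings in $V_{k-j}$ move at most $4kp/m\le2r$ members of $[p]$. Starting from one of them, perform $j$ successive swaps, each between a currently fixed member of $[p]$ and a currently fixed bottom alternative. At most $2k\le p/2$ alternatives are moved at any stage, so each swap can be chosen in at least $(p/2)(m/4)$ ways.

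The result lies in $Q$ and moves at most $3r$ members of $[p]$. It therefore arises in at most $(3r)^j$ ways, and

$$|Q|\ge\frac{N_{k-j}}2\left(\frac{pm}{24r}\right)^j.$$

By (3), $N_{k-1}\le(2m^2/k)^{j-1}N_{k-j}$. Hence

$$\frac{|Q|}{N_{k-1}}\ge\frac{m^2}k\left(\frac{pk}{48rm}\right)^j\ge m\left(\frac t{96\sqrt{mr}}\right)^j.$$

Let $y=m\ln m/t^2$. Since $r\le2\ln m$, we have $96\sqrt{mr}/t\le136\sqrt y\le(2+y)^8$. The ratio is thus at least $m(2+y)^{-r}=1$, proving the claim.

It follows that $Q$ makes up at least half of $\mathcal B$. Moreover, $\mathcal B$ is invariant under conjugation by permutations that preserve each of the blocks $[1,p]$, $(p,h]$, and $(h,m]$. Each $a\le p$ is therefore sunk with probability at least $j/(2p)$, and has average position at least $jm/(4p)=\Omega(\sqrt{mr})$.

The other two blocks have size at least $m/4$. Each $a>p$ is therefore moved with probability at most $8k/m\le1/2$, and has average position at least $p/2$. □

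The profiles supplied by Theorem 5.2 can be very large. For $z=2$, however, there is also an explicit example of polynomial size, in which every vote is a single swap.

*Example 5.6.* Let $m$ be large, $p_1=\lceil m^{1/4}\rceil$, and $p_2=\lceil m^{1/2}\rceil$. For each $a\le p_2$ and each bottom alternative $b$, include the vote $(a\ b)$, twice if $a\le p_1$ and once otherwise. There are $n=\Theta(m^{3/2})$ votes. If $w(\tau)$ counts the votes whose two swapped points share a cycle of $\tau$, then

$$d(\tau,\pi)=\|\tau\|+1-2w(\tau)/n.$$

Take $t=3-6/n$. Rankings with $\|\tau\|\ge4$ are infeasible, as are those with $\|\tau\|=3$, for which $w(\tau)\le12$. The ball thus consists of $V_1$ and the rankings with $\|\tau\|=2$ and $w(\tau)\ge3$. The latter comprise the set $Q$ from the proof of (b), taken with $k=z=2$, and $O(p_1m^2)$ three-cycles. The ball has size $O(p_1p_2m^2)$, so the count in that proof shows that every pair of alternatives has average loss $\Omega(m^{1/4})$.

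## 6 DISCUSSION

We close with three remarks on the scope of the results.

*The choice of prior.* Under the Cayley distance, averaging uniformly is a substantive assumption. With $t=4$ and $z=3$, it permits constant loss, whereas another prior over feasible rankings can force loss $\Omega(m^{1/8})$, even if that prior is known. Theorem 3.1 offers a remedy that needs no distributional assumption: select more than $t$ alternatives.

*The number of voters.* The dependence on $m$ requires many voters. With $n$ votes and $\iota$ feasible, at most $2nt$ alternatives are moved by some vote. If $2nt\le m/2$, the remaining alternatives are interchangeable under conjugation, so each is moved by at most an $8t/m$ fraction of the ball. The smallest of them has average position at most $2nt+1+8t$. If $2nt>m/2$, every position is below $4nt$. Thus a single alternative always achieves average loss $O(nt)$ for $t\ge1$. We have not determined the optimal joint dependence on $n$, $m$, $t$, and $z$.

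*Very noisy votes.* Table 1 does not cover $t=m^{1-o(1)}$. In that range, for fixed $z$ and $t\le m/2$, the construction in Theorem 5.5(a) and Theorem 3.1 place the average loss between $\Omega(t)$ and $O(t(m/t)^{2^{-z}})$. These bounds differ by a factor of $m^{o(1)}$, and we leave the exact order open.
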